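# UNMIXING MATCHING PURSUIT CONVERGES FOR NON-SMOOTH AND DISCONTINUOUS MONOTONE LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the separation of two sparse signals from Gaussian measurements of their sum, observed through a known monotone link. The existing convergence theorem for *Unmixing Matching Pursuit* (UnmixMP) requires a smooth, strongly convex loss with restricted condition number below $(1+\sqrt5)/2$. We remove these requirements. The link may have corners, flat pieces and jumps, provided its increments grow at most linearly and it does not erase the scale of the signal. For total sparsity $K$ and incoherent dictionaries, $O(K)$ iterations suffice, with a constant that does not depend on the link. Noiseless recovery is exact for Lipschitz links, which settles the ReLU question left open by the authors of the algorithm. Jumps add an error of order $K/m$, up to a logarithm, where $m$ is the number of measurements.

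*Index Terms*— Unmixing, greedy pursuit, nonlinear measurements, ReLU, quantization

## 1. INTRODUCTION

Unmixing asks for two signals when only their sum is measured. It becomes well posed when the signals are sparse in dictionaries that are sufficiently different. We consider the observations

$$y=h(Az^*)+e+b,\qquad z^*=u^*+v^*+\zeta. \tag{1}$$

The matrix $A\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,1)$ entries, and the known nondecreasing link $h$ acts entrywise. The components $u^*$ and $v^*$ are $k$-sparse and $s$-sparse in known dictionaries $\Phi$ and $\Psi$. We put $K=k+s\ge1$ and $R=\|z^*\|>0$.

The model has three error terms, any of which may vanish. The vector $\zeta$ is the deviation from exact sparsity. The noise $e$ is any fixed vector with $\|e\|\le\sigma\sqrt m$; noise independent of $A$ is covered by conditioning. The distortion $b$ is any Borel function of $Az^*$ with $\|b\|_\infty\le\beta$, such as a rounding error.

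Tran, Rangamani, Chin and Tran [1] introduced UnmixMP for the case $\zeta=b=0$. Their Theorem 1 asserts linear convergence when the loss has restricted strong convexity and smoothness (RSC/RSS) constants with ratio below $(1+\sqrt5)/2$. Their RSC condition fails for every bounded link, including the sigmoid, and RSS fails when the link jumps. They leave non-smooth links such as ReLU as an open problem. Their stated rate also needs correction, as we show in Section 4.

**Our contributions:** We analyze the same algorithm with the same loss, without RSC/RSS. Theorem 1 shows that $\lceil 5K/\gamma\rceil$ iterations suffice, where $\gamma$ depends only on the dictionaries. With $n$ atoms and jumps of size $J$, the error for $\zeta=b=0$ is of order

$$\sigma\sqrt{\frac{K\log(mn)}m}+J\,\frac{K\log(mn)}m .$$

The conditioning of the link affects the constants here and the number of measurements, but not the number of iterations. Theorem 2 makes the guarantee uniform over signals when the data have finite precision.

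**Related Work:** Soltani and Hegde [2] analyze hard thresholding for links with derivative in a positive interval. Takbiri [3] studies non-convex penalties for the same problem. Under RSC/RSS with condition number $\kappa$, Zhang [4] shows that $O(K\kappa\log(2\kappa))$ steps of orthogonal matching pursuit suffice. Axiotis and Sviridenko [5] obtain $O(K\kappa)$ atoms with another method. For general losses, the exponent of $\kappa$ cannot be lowered in polynomial time under a small-set expansion hypothesis [6]. We show that ill-conditioning caused by the link costs no extra atoms under Gaussian sensing.

Guarantees for broad classes of links [7], [8], [9] give errors decaying no faster than $m^{-1/2}$ for discontinuous links. Sharper results use algorithms designed for particular links, namely ReLU [10], [11], the sign function [11], [12], and quantizers [13]. The closest are those of Chen and Maleki [11], who allow approximate sparsity, and Chen and Yuan [13], who obtain the rate $\tilde O(K/m)$ under conditions that they verify for the sign function and for dithered uniform quantizers. To our knowledge, no earlier guarantee gives exact recovery for general Lipschitz monotone links together with the $\tilde O(K/m)$ rate for general jumps.

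We borrow several ideas. Splitting a Gaussian matrix along the signal is used in [7]. Independence of the residual and the unused columns is used in [14], and sequential Gaussian conditioning in [15]. Our one-step recursion has the classical form of [16], and the covering argument for Theorem 2 is of the kind used in [13]. The main new step is to control the selection errors in total, along every possible selection path, by a martingale bound that does not involve the link. This replaces smoothness.

**Notation:** The rows of $A$ are $a_j^T$, and $\|\cdot\|$ is the Euclidean or operator norm. $P_V$ is the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. The Stieltjes measure of $h$ is $dh$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. THE UNMIXMP ALGORITHM

Let $D=[\Phi\ \Psi]$ have $n$ unit-norm columns, and write $u^*+v^*=Dx^*$ with $\|x^*\|_0\le K$.

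**Definition 1.** The dictionaries are *$\gamma$-incoherent at order $K'$*, where $0<\gamma\le1$, if

$$\|\Phi x_1+\Psi x_2\|^2\ge\gamma\max\{\|x_1\|^2+\|x_2\|^2,\ \|\Phi x_1\|^2+\|\Psi x_2\|^2\}$$

whenever $\|x_1\|_0+\|x_2\|_0\le K'$.

For two orthonormal bases whose mutual coherence on such sparse vectors is $\mu$, one can take $\gamma=1-\mu$. The coherence need not be close to zero.

With $\Gamma(t)=\int_0^th$, the loss of [1], [2] is the convex function

$$f(z)=\frac1m\sum_{j=1}^m\big[\Gamma(a_j^Tz)-y_ja_j^Tz\big].$$

If $z$ minimizes $f$ over a subspace $V$, the optimality condition provides a *residual* $r\in\mathbb R^m$ with

$$r_j+y_j\in\partial\Gamma(a_j^Tz)\ \text{ for all }j,\qquad A^Tr\perp V. \tag{2}$$

Here $\partial\Gamma(t)=[h(t-),h(t+)]$.

> **Algorithm 1** UnmixMP [1]
>
> **Input:** $y,A,\Phi,\Psi,h$ and the number of iterations $T$.
>
> **Initialization:** $V_0=\{0\}$, $z^0=0$, $r^0=h(0)-y$.
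>
> **For** $t=0,\dots,T-1$:
> 1. Set $g=A^Tr^t$.
> 2. In each dictionary, select an atom $d$ maximizing $|\langle g,d\rangle|$.
> 3. Let $V_{t+1}$ be the span of all atoms selected so far.
> 4. Compute a minimizer $z^{t+1}=u^{t+1}+v^{t+1}$ of $f$ over $V_{t+1}$, and a residual $r^{t+1}$ satisfying (2).

**Remark.** For continuous $h$ we have $r^t=h(Az^t)-y$, so this is the algorithm of [1]. For a quantizer, Step 4 is a linear program and the residual comes from its dual. When Step 4 has several solutions, we allow any Borel rule that depends only on $y$, the list of selected atoms, and their images under $A$.

## 3. THEORETICAL ANALYSIS OF UNMIXMP

The following one-dimensional quantities replace RSC/RSS.

**Definition 2.** A nondecreasing $h$ is an *$(L,J)$-link*, where $L,J\ge0$, if $h(t')-h(t)\le L(t'-t)+J$ for all $t\le t'$. Its *average slope* at scale $R$ is

$$\lambda_h(R)=R^{-3}\int\tau^2e^{-\tau^2/R^2}\,dh(\tau).$$

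A pair $(\lambda,\kappa)$ is *admissible at $R$* if $0<\lambda\le\lambda_h(R)$ and $\kappa\ge\max\{1,(L+J/R)/\lambda\}$.

This covers all monotone Lipschitz functions, all monotone bounded functions, and their sums. An admissible pair exists unless $h$ is constant on each of $(-\infty,0)$ and $(0,\infty)$. In that case $z^*$ and $2z^*$ give identical data, so no method can recover $z^*$.

**Theorem 1 (Convergence of Algorithm 1).** *There is an absolute constant $C_0$ with the following property. Let $h$ be an $(L,J)$-link and let $(\lambda,\kappa)$ be admissible at $R$. Suppose that the dictionaries are $\gamma$-incoherent at order $K+2T$, where*

$$T\ge5K/\gamma.$$

*For $0<\delta<1$, put $\ell=T\log(mn)+\log(1/\delta)$ and*

$$\rho_0=C_0\left[\frac\sigma\lambda\sqrt{\frac\ell m}+\sqrt\kappa\,\frac{J\ell}{\lambda m}+\frac\beta\lambda+\sqrt\kappa\,\|\zeta\|\right].$$

*If $m\ge C_0\kappa\ell$ and $\rho_0\le R$, then with probability at least $1-\delta$ all the iterates exist and*

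$$\|z^T-z^*\|\le\rho_0,\qquad \|u^T-u^*\|+\|v^T-v^*\|\le2\rho_0/\sqrt\gamma. \tag{3}$$

In particular, recovery is exact after $T$ iterations when $J=\sigma=\beta=0$ and $\zeta=0$. The algorithm uses no step size and needs none of $R,\lambda,\kappa,\sigma$.

Theorem 1 concerns a fixed signal. Rounding the data makes it uniform, at a cost logarithmic in the precision.

**Theorem 2 (All signals at once).** *There is an absolute constant $C_1$ with the following property. Let $h$, $T$ and the dictionaries be as in Theorem 1. Fix $R>0$ and $e$, and let $(\lambda,\kappa)$ be admissible at every scale in $[R,2R]$. For $0<\eta\le1$, put $\beta=\eta\lambda R$ and run Algorithm 1 on $y=\beta\lfloor(h(Az^*)+e)/\beta\rfloor$. Define $\ell'=T\log(mn/\eta)+\log(1/\delta)$ and*

$$\rho'=C_1\left[\frac\sigma\lambda\sqrt{\frac{\ell'}m}+\sqrt\kappa\,\frac{J\ell'}{\lambda m}+\eta R\right].$$

*If $m\ge C_1\kappa\ell'$ and $\rho'\le R$, then with probability at least $1-\delta$, (3) holds with $\rho'$ in place of $\rho_0$ for all $z^*=Dx^*$ with $\|x^*\|_0\le K$ and $R\le\|z^*\|\le2R$.*

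Both proofs use the following estimate. For an $(L,J)$-link, $p\sim\mathcal N(0,R^2)$ and $\omega\ge0$,

$$\mathbb E\,dh([p-\omega,p+\omega])\le3\omega(L+J/R). \tag{4}$$

Indeed, the left side equals $\int_{-\omega}^{\omega}\int\varphi_R(\tau+t)\,dh(\tau)\,dt$, where $\varphi_R$ is the density of $p$. A closed interval of length $R$ has $dh$-mass at most $LR+J$. The suprema of $\varphi_R$ over the intervals $[iR,(i+1)R]$, $i\in\mathbb Z$, sum to less than $3/(2R)$.

*Proof of Theorem 2 from Theorem 1.* Put $M=mn/\eta$. The signals lie in at most $n^K$ subspaces of dimension at most $K$. In each subspace, take an $M^{-6}R$-net of the annulus $R\le\|z\|\le2R$. Together the nets have at most $n^K(5M^6)^K\le M^{7K}$ points.

With probability at least $1-\delta/3$, the projection of every row onto every one of these subspaces has norm at most $C\sqrt{\ell'}\le m$. Each signal $z^*$ then has a net point $z'$ with $\|z^*-z'\|\le M^{-6}R$ and $\|A(z^*-z')\|_\infty\le\omega:=mM^{-6}R$.

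The function $h_j(t)=\beta\lfloor(h(t)+e_j)/\beta\rfloor$ is an $(L,J+\beta)$-link with values in $\beta\mathbb Z$. Call row $j$ *exceptional* for $z'$ if $h_j$ is not constant on $[a_j^Tz'-\omega,a_j^Tz'+\omega]$. By (4) and Markov's inequality, this has probability at most $6\omega\kappa\lambda/\beta\le M^{-2}$.

Let $\nu=7K+\lceil\log(3/\delta)/\log M\rceil$. The rows are independent, so the probability that some net point has $\nu$ or more exceptional rows is at most $M^{7K}(mM^{-2})^\nu\le\delta/3$.

Outside these two failure events, the data of every signal have the form

$$y=h(Az')+(e+e')+b(Az').$$

Here $b(Az')$ is the rounding error of $h(Az')+e$. The vector $e'$ has at most $\nu$ nonzero entries, each a multiple of $\beta$ of size at most $L\omega+J+\beta\le J+2\beta$. Since $J/\beta\le\kappa/\eta$, such vectors form a deterministic set of size at most $M^{2\nu}$. They satisfy $\|e'\|\le C(J+\beta)\sqrt{\ell'}$.

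There are thus at most $e^{C\ell'}$ pairs $(z',e')$. Apply Theorem 1 to each pair, with failure probability $\delta e^{-C\ell'}/3$ and noise level $\sigma+C(J+\beta)\sqrt{\ell'/m}$. For large $C_1$, this gives $\|z^T-z'\|\le\rho'/2$ for all pairs. Hence $\|z^T-z^*\|\le\rho'$, and Definition 1 gives the bound on the components. ∎

The proof of Theorem 1 uses two probabilistic lemmas, followed by one lemma for the update step and one for the selection step.

Put $\varepsilon=C_0^{-1/2}$, which will be a small absolute constant. None of the constants $c,C,c_1$ below depends on it. The hypotheses give $\ell\le m$ and

$$L\ell\le\varepsilon^2m\lambda,\qquad \sqrt\kappa J\ell+\sigma\sqrt{m\ell}+\beta m\le\varepsilon^2m\lambda\rho_0,\qquad \sqrt\kappa\|\zeta\|\le\varepsilon^2\rho_0. \tag{5}$$

We use $\rho_0$ only through (5) and $0<\rho_0\le R$. The case $\rho_0=0$ therefore follows by letting a positive value decrease to zero.

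Write $\bar e=e+b$, $p_j=a_j^Tz^*$ and $G(p,\xi)=\int_0^\xi(h(p+t)-h(p))\,dt$. With $\Delta=z-z^*$,

$$F(z):=m\big(f(z)-f(z^*)\big)=\sum_jG(p_j,a_j^T\Delta)-\langle\bar e,A\Delta\rangle. \tag{6}$$

The function $G(p,\cdot)$ is convex and nonnegative, and it vanishes at zero. If $I$ is the open interval between $p$ and $p+\xi$, then

$$\int_I|p+\xi-\tau|\,dh(\tau)\le G(p,\xi)\le|\xi|\,|h(p+\xi)-h(p)|\le L\xi^2+J|\xi|. \tag{7}$$

**Lemma 1 (Average curvature).** *There is an absolute constant $c_1>0$ such that, for $\|\Delta\|=\rho\in(0,R]$, $U=L\rho^2+J\rho$ and a standard Gaussian vector $a$,*

$$\mathbb E\min\{G(a^Tz^*,a^T\Delta),U\}\ge4c_1\lambda\rho^2 .$$

*Proof.* Write $p=a^Tz^*=RX$ and $\xi=a^T\Delta=\alpha X+\alpha'X'$. Here $X,X'$ are independent standard normals, $\alpha'\ge0$ and $\alpha^2+\alpha'^2=\rho^2$. Let $\bar\xi$ be $\xi$ clipped to $[-\rho,\rho]$. By convexity and (7), $\min\{G(p,\xi),U\}\ge G(p,\bar\xi)$.

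Fix $\tau\ne0$. Put $x=\tau/R$ and $\omega=\rho\min\{|x|,1\}/4$, and let $\chi$ be the sign of $\alpha x$, with $\chi=1$ if $\alpha=0$. Consider the event

$$0<\chi(\tau-p)\le\omega,\qquad \chi X'\ge1.$$

On this event $|X-x|\le|x|/4$, so its probability is at least $c(\omega/R)e^{-25x^2/32}$. Also $\chi\xi\ge\frac34|\alpha||x|+\alpha'\ge3\omega$, and hence $\chi\bar\xi\ge3\omega$. Thus $\tau$ lies strictly between $p$ and $p+\bar\xi$, at distance at least $2\omega$ from the latter. By (7) and Fubini's theorem,

$$\mathbb E\,G(p,\bar\xi)\ge\frac{c\rho^2}R\int\min\{x^2,1\}e^{-25x^2/32}\,dh(\tau).$$

The integrand is at least $cx^2e^{-x^2}$, which proves the lemma. ∎

A *path* is a list of at most $T$ pairs of atoms, each pair having one atom from each dictionary. There are at most $n^{2T}$ paths. For a path whose atoms span $V$, define the deterministic objects

$$w=P_V^\perp z^*,\qquad W=V+\operatorname{span}(z^*),\qquad \rho_V=\max\{\rho_0,\|w\|\}\le R.$$

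Let $(z,r)$ be the output of Step 4 for that path, whether or not the algorithm would select it. The empty path has $(z,r)=(z^0,r^0)$. If there is no minimizer, set $r=0$. By the Remark, $r$ is a function of $AP_W$ alone.

For a path of length $T$, let $r^t$ and $W_t$ belong to its prefix of length $t$. Let $Z_t$ be the larger value of $|\langle r^t,AP_{W_t}^\perp d\rangle|/\|r^t\|$ over the two atoms $d$ of pair $t+1$, with $0/0=0$.

**Lemma 2 (All paths are regular).** *With probability at least $1-\delta$, every path satisfies the following.*

(a) $\|P_WA^T\bar e\|\le C\varepsilon^2m\lambda\rho_0$.

(b) *For $\rho\in\{\rho_0,\rho_V\}$ and all $\Delta\in W$ with $\|\Delta\|\ge\rho$, we have $F(z^*+\Delta)\ge c_1m\lambda\rho\|\Delta\|$.*

(c) *With $\omega=\rho_V/\sqrt\kappa$, we have $\sum_jdh([p_j-\omega,p_j+\omega])\le C\sqrt\kappa\,m\lambda\rho_V$.*

(d) *If $\|w\|\le\varepsilon\rho_0/\sqrt\kappa$, then $F(P_Vz^*)\le c_1m\lambda\rho_0^2$.*

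(e) $|\langle r,AP_W^\perp\zeta\rangle|\le C\sqrt\ell\,\|r\|\|\zeta\|$.

(f) *If the path has length $T$, then $\sum_{t<T}Z_t^2\le C\ell$.*

*Proof.* For a fixed path we use at most $2m+7$ events, each failing with probability at most $e^{-4\ell}$. This suffices because $n^{2T}(2m+7)e^{-4\ell}\le\delta$. Note that $\dim W\le2T+1\le3\ell$.

(a) Standard Gaussian tail bounds give $\|P_WA^Te\|\le C\sigma\sqrt{m\ell}$ and $\|AP_W\|\le C\sqrt m$. The latter implies $\|P_WA^Tb\|\le C\beta m$. Now use (5).

(b) We use the Vapnik–Chervonenkis relative deviation inequality [17, Theorem 5.1]. For a class of sets with shatter coefficient $\mathcal S$ and $m$ independent samples, it states that with probability at least $1-\delta'$, every set in the class satisfies

$$P-P_m\le2\sqrt{P\Lambda/m},\qquad \Lambda=\log(4\mathcal S(2m)/\delta').$$

Here $P$ and $P_m$ are the probability and the empirical frequency of the set. In particular $P_m\ge P/2-2\Lambda/m$.

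Fix $\rho$ and $i\in\{1,\dots,m\}$, and put $U=L\rho^2+J\rho$. Consider the sets $\{a:G(a^Tz^*,a^T\Delta)>iU/m\}$, indexed by $\Delta\in W$. For a fixed $a$, membership means that $a^T\Delta$ lies outside a fixed closed interval. The memberships of $2m$ points are therefore determined by $4m$ affine inequalities in $\Delta$. By Sauer's lemma, $\mathcal S(2m)\le(4m+1)^{2T+2}$. Taking $\delta'=e^{-4\ell}$ gives $\Lambda\le C\ell$.

Every number $G\ge0$ satisfies

$$\min\{G,U\}-\frac Um\le\frac Um\sum_{i=1}^m\mathbf 1\{G>iU/m\}\le G .$$

Sum the deviation bounds over $i$ and apply Lemma 1. For all $\Delta\in W$ with $\|\Delta\|=\rho$, we obtain

$$\sum_jG(p_j,a_j^T\Delta)\ge2c_1m\lambda\rho^2-CU\ell. \tag{8}$$

By (5), $U\ell\le2\varepsilon^2m\lambda\rho^2$. For small $\varepsilon$, (6), (8) and (a) give $F(z^*+\Delta)\ge c_1m\lambda\rho^2$ on this sphere. Since $F$ is convex and $F(z^*)=0$, the claim follows along each ray.

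(c) The summands $Y_j$ are independent and lie in $[0,U']$, where $U'=2L\omega+J$. By (4), their mean is at most $3\kappa\lambda\omega$. Since $\mathbb Ee^{Y_j/U'}\le1+2\mathbb EY_j/U'$, Markov's inequality gives $\sum_jY_j\le6m\kappa\lambda\omega+4U'\ell$. Now use (5).

(d) Put $\xi=-a^Tw=\|w\|X$ with $X$ standard normal, and let $Y=G(a^Tz^*,\xi)$. The variable $a^Tz^*+\xi=a^TP_Vz^*$ is independent of $\xi$ and has standard deviation at least $R/2$. By (7) and (4), $\mathbb E[Y\mid X]\le6\kappa\lambda\xi^2\le6\varepsilon^2\lambda\rho_0^2X^2$.

Also $Y\le U(1+X^2)$ with $U=L\rho_0^2+J\rho_0$. Using $e^t\le1+te^t$, we get

$$\mathbb Ee^{Y/(4U)}\le1+\frac{6\varepsilon^2\lambda\rho_0^2}{4U}\,\mathbb E\big[X^2e^{(1+X^2)/4}\big]\le1+\frac{C\varepsilon^2\lambda\rho_0^2}U .$$

Markov's inequality gives $\sum_jG(p_j,-a_j^Tw)\le C\varepsilon^2m\lambda\rho_0^2+16U\ell$. By (5), (6) and (a), $F(P_Vz^*)\le C\varepsilon^2m\lambda\rho_0^2$, which suffices for small $\varepsilon$.

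(e) The matrix $AP_W^\perp$ is independent of $AP_W$. Given $AP_W$, the inner product is thus centered Gaussian with standard deviation at most $\|r\|\|\zeta\|$.

(f) Let $\mathcal F_t$ be generated by $AP_{W_t}$. These $\sigma$-fields increase with $t$. Let $d_t$ be the $\Phi$-atom of pair $t+1$, and put $X_t=\langle r^t,AP_{W_t}^\perp d_t\rangle/\|r^t\|$. Since $P_{W_t}^\perp d_t\in W_{t+1}$, the variable $X_t$ is $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, it is centered Gaussian with variance at most one.

Successive conditioning gives $\mathbb E\exp(\sum_tX_t^2/4)\le2^{T/2}$. Hence $\sum_tX_t^2\le C\ell$ with the required probability. The same argument applies to the $\Psi$-atoms. ∎

From now on we work on the event of Lemma 2. By (b), $F$ is coercive on each $V$, so all the minimizers exist. Call a path *settled* if $F(z)\le c_1m\lambda\rho_0^2$.

Put $g=A^Tr$, $\Delta=z-z^*$ and $H=\langle g,\Delta\rangle$. By (2), $g\in\partial F(z)$ and $g\perp V$. Hence

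$$H\ge F(z),\qquad H=-\langle g,z^*\rangle=-\langle g,w\rangle. \tag{9}$$

**Lemma 3 (Update step).** *A settled path satisfies $\|z-z^*\|\le\rho_0$. An unsettled path satisfies*

$$H>0,\qquad\|\zeta\|<\varepsilon\|w\|,\qquad\sqrt\ell\,\|r\|\|w\|\le C\varepsilon H. \tag{10}$$

*Proof.* The first statement follows from (b). Now let the path be unsettled. By (d) and the minimality of $z$, we have $\|w\|>\varepsilon\rho_0/\sqrt\kappa\ge\|\zeta\|/\varepsilon$.

Write $\rho=\rho_V$. We claim that

$$H\ge c_1m\lambda\rho\max\{\rho,\|\Delta\|\}. \tag{11}$$

If $\|\Delta\|\ge\rho$, this follows from (b) and (9). Otherwise $\|w\|\le\|\Delta\|<\rho$, so $\rho=\rho_0$, and (11) holds because the path is unsettled.

Put $q=r+\bar e$ and $\xi=A\Delta$. By (2), $q_j\in\partial\Gamma(p_j+\xi_j)-h(p_j)$. Thus $q_j\xi_j\ge0$, and $|q_j|$ is at most the $dh$-mass of the closed interval between $p_j$ and $p_j+\xi_j$. In particular $|q_j|\le L|\xi_j|+J$. By (a) and (11),

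$$\langle q,\xi\rangle=H+\langle\bar e,A\Delta\rangle\le2H.$$

Split the indices according to whether $|\xi_j|>\omega=\rho/\sqrt\kappa$. By (c) and (11),

$$\|q\|_1\le2H/\omega+C\sqrt\kappa\,m\lambda\rho\le C\sqrt\kappa\,H/\rho .$$

Using (5) and then (11), we obtain

$$\|q\|^2\le L\langle q,\xi\rangle+J\|q\|_1\le C\Big(L+\frac{\sqrt\kappa J}\rho\Big)H\le\frac{C\varepsilon^2m\lambda H}\ell\le\frac{C\varepsilon^2H^2}{\ell\rho^2}.$$

Similarly, $\sqrt\ell\,\|\bar e\|\le\varepsilon^2m\lambda\rho_0\le C\varepsilon^2H/\rho$. Since $r=q-\bar e$ and $\|w\|\le\rho$, the last inequality in (10) follows. ∎

Now consider the path that the algorithm actually selects. Let $S_t$ be the set of indices in the support of $x^*$ that are still unselected after $t$ iterations. Define

$$E_t=\|P_{V_t}^\perp z^*\|^2,\qquad B_t=\|x^*_{S_t}\|_1,\qquad Q_t=\|x^*_{S_t}\|^2,\qquad\gamma'=\frac\gamma{(1+\varepsilon)^2}.$$

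**Lemma 4 (Selection step).** *If the path is unsettled at time $t\le T$, then $B_t>0$ and $\gamma'Q_t\le E_t$. If also $t<T$, then*

$$E_{t+1}\le E_t-(1-\theta_t)_+^2\,\frac{E_t^2}{B_t^2},\qquad\theta_t=C\varepsilon\big(1+Z_t\sqrt{T/\ell}\big).$$

*Proof.* If $B_t=0$, then $Dx^*\in V_t$ and $\|w\|\le\|\zeta\|$, contrary to (10). Definition 1 and (10) give

$$\sqrt{\gamma Q_t}\le\operatorname{dist}(Dx^*,V_t)\le(1+\varepsilon)\|w\|.$$

Thus $\gamma'Q_t\le E_t$, and $B_t\le\sqrt{KQ_t}\le\sqrt T\,\|w\|$.

Decompose an arbitrary vector $d$ along $V_t$, $w$ and $W_t^\perp$. By (9),

$$\langle g,d\rangle=-\frac H{E_t}\langle w,d\rangle+\langle r,AP_{W_t}^\perp d\rangle. \tag{12}$$

Taking $d=\zeta$ and using (e) and (10) gives $|\langle g,\zeta\rangle|\le C\varepsilon H$. Hence $|\langle g,Dx^*\rangle|\ge(1-C\varepsilon)H$.

One of the two newly selected atoms, say $d$, maximizes $|\langle g,d\rangle|$ over all of $D$. Since $g$ is orthogonal to the atoms selected earlier,

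$$\frac{(1-C\varepsilon)H}{B_t}\le|\langle g,d\rangle|\le\frac H{E_t}|\langle w,d\rangle|+\|r\|Z_t .$$

By (10), $B_t\|r\|/H\le C\varepsilon\sqrt{T/\ell}$. Therefore $|\langle w,d\rangle|\ge(1-\theta_t)_+E_t/B_t$. Finally,

$$E_{t+1}\le\|w-\langle w,d\rangle d\|^2=E_t-\langle w,d\rangle^2,$$

which completes the proof. ∎

*Proof of Theorem 1.* Suppose that the path is unsettled at time $T$. Since $F(z^t)$ is nonincreasing, it is then unsettled at every $t\le T$. Put

$$N_t=E_t+\gamma'Q_t\le2E_t,\qquad\Pi_t=B_t^2/N_t,\qquad\pi_t=(1-\theta_t)_+^2 .$$

Let $I_t=S_t\setminus S_{t+1}$ and $N_t'=N_t-\pi_tE_t^2/B_t^2$. Lemma 4 gives $N_t'\ge N_{t+1}+\gamma'\|x^*_{I_t}\|^2>0$. On the one hand,

$$\frac{B_t^2}{N_t'}-\Pi_t=\frac{\pi_tE_t^2}{N_tN_t'}\ge\frac{\pi_t}4 .$$

On the other hand, $B_t=B_{t+1}+\|x^*_{I_t}\|_1$, so the Cauchy–Schwarz inequality gives

$$B_t^2\le\big(N_{t+1}+\gamma'\|x^*_{I_t}\|^2\big)\Big(\Pi_{t+1}+\frac{|I_t|}{\gamma'}\Big).$$

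Together these yield $\pi_t/4\le\Pi_{t+1}-\Pi_t+|I_t|/\gamma'$. Sum over $t$, and use $\Pi_T\le B_T^2/(\gamma'Q_T)\le|S_T|/\gamma'$. The result is

$$\sum_{t<T}\pi_t\le4K/\gamma'.$$

By (f), $\sum_t\theta_t^2\le C\varepsilon^2T$. Since $1\le\sqrt{\pi_t}+\theta_t$ for each $t$, the triangle inequality in $\mathbb R^T$ gives

$$\sqrt T\le2\sqrt{K/\gamma'}+C\varepsilon\sqrt T\le\Big(\frac{2(1+\varepsilon)}{\sqrt5}+C\varepsilon\Big)\sqrt T .$$

This is false for a sufficiently small absolute $\varepsilon$. The path is therefore settled at time $T$, and Lemma 3 gives $\|z^T-z^*\|\le\rho_0$. By Definition 1, the two component errors sum to at most $\sqrt{2/\gamma}\,(\rho_0+\|\zeta\|)\le2\rho_0/\sqrt\gamma$. ∎

## 4. EXAMPLES AND LIMITS

Table 1 lists parameters obtained directly from Definition 2. The iteration count $\lceil5K/\gamma\rceil$ is the same in every row.

| Link | $(L,J)$ | Admissible $\lambda$ |
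|---|---|---|
| $0<l_1\le h'\le l_2$, any ratio | $(l_2,0)$ | $\sqrt\pi\,l_1/2$ |
| ReLU | $(1,0)$ | $\sqrt\pi/4$ |
| Sigmoid | $(1/4,0)$ | $c\min\{1,R^{-3}\}$ |
| $\mathbf 1\{t>\tau_0\}$, $\tau_0\ne0$ | $(0,1)$ | $\tau_0^2R^{-3}e^{-\tau_0^2/R^2}$ |
| Uniform quantizer, step $J\le R$, saturated at $\pm3R$ | $(1,J)$ | $c$ |

**Table 1.** Parameters of some links.

**ReLU.** Here $\kappa=4/\sqrt\pi$ at every scale. For constant $\gamma$ and $m\le n$, UnmixMP therefore recovers both sparse components exactly, with high probability, from $O(K\log n)$ noiseless measurements. This answers the question in [1].

**The number of iterations.** The printed Theorem 1 of [1] bounds the noiseless error after $t+1$ iterations by $\eta_0^t$ times the initial error. Here $\eta_0=\sqrt{\kappa_0(\kappa_0-1)}$, and $\kappa_0$ is the RSS/RSC ratio. This rate cannot hold.

Take $k=s\ge3$, $m=N=4k$ and $h(t)=t$. Let $\Phi$ and $\Psi$ be the two halves of the standard basis, and give each component $k$ coefficients equal to one. Take $A=\sqrt m\,I$, with one diagonal entry outside the support multiplied by $\sqrt{1.1}$. Then $\kappa_0=1.1$ and $\eta_0<1/3$. After two iterations the error is $2\sqrt{k-2}$, which exceeds $2\eta_0\sqrt k$.

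In general, exact recovery needs at least $\max\{k,s\}\ge K/2$ iterations, because each iteration adds one atom per dictionary. Our count is thus optimal in order for constant $\gamma$.

**The noise term.** For a linear link, the minimax error has order $\sigma\sqrt{K\log(n/K)/m}$ [18], so a logarithm is necessary. The logarithm-free term stated in [1] can be restored when the coefficients are large.

In Theorem 1, let $J=\beta=0$, $\zeta=0$ and $\sigma>0$. Suppose that $x^*$ has exactly $K$ nonzero entries, all exceeding $2\rho_0/\sqrt\gamma$ in magnitude. The coefficient error is at most $\rho_0/\sqrt\gamma$, so the $K$ largest output coefficients identify the support. With probability at least $1-3\delta$, minimizing $f$ on that support gives an error at most

$$\rho_1=C_0\frac\sigma\lambda\sqrt{\frac{K+\log(1/\delta)}m}.$$

To see this, apply (8) at radius $\rho_1$, with $W$ the span of the true atoms. Replace (a) by the Gaussian bound $\|P_WA^Te\|\le2\varepsilon^2m\lambda\rho_1$, which fails with probability at most $\delta$. Then $F>0$ on $W$ outside the ball of radius $\rho_1$ about $z^*$, whereas $F(z^*)=0$.

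**The jump term.** For the quantizer in Table 1, take $e=0$, constant $\gamma$ and $\eta=J/(mR)$ in Theorem 2. The uniform error is $O(JK\log(mnR/J)/m)$, without dithering. On an annulus $R\le\|z\|\le2R$ in a $K$-dimensional subspace, every decoder for a quantizer with $O(R/J)$ levels has worst-case error $\Omega(JK/m)$ [13, Theorem 1]. The bound is therefore optimal up to one logarithm.

**Uniformity.** Exact recovery in Theorem 1 cannot be made uniform over signals. Let $\mathcal C\subset[1,2]$ be closed, nowhere dense and of positive measure, and let $h(t)$ be the measure of $\mathcal C\cap(-\infty,t]$. This is a $(1,0)$-link with $\lambda_h>0$. For any $A$ and any atom $d$, the map $\alpha\mapsto h(\alpha Ad)$ is locally constant on a dense open set. Hence no decoder is exact on all multiples of $d$.

## 5. CONCLUSION

Under Gaussian sensing, UnmixMP needs neither smoothness nor strong convexity of its loss. It reaches the error in (3) after a number of iterations determined only by the sparsity and the dictionaries. Our proof relies on Gaussian rotation invariance and does not cover other sensing matrices. It gives $\log(mn)$ where $\log(n/K)$ is known for smooth, well-conditioned links; these have the same order when $m\le n$ and $K\le n^{1-c}$. We do not claim that the dependence of the sample size on $\kappa$ is optimal.
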